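# On the limit of optimality-based bounds tightening: a computability dichotomy for continuous piecewise rational relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatial Branch-and-Bound solvers shrink variable ranges by minimizing and maximizing each variable over a convex relaxation. Rebuilding the relaxation after each round gives an iteration, OBBT\*, which need not terminate. We determine when its limit can be computed. We consider term-by-term relaxations that are continuous and piecewise rational in the bounds and the variables, and exact on single points. If each of them can only tighten when the box shrinks, the limit is a computable algebraic box. If one of them violates this condition, anywhere and by any amount, then there is a fixed constraint system for which it is undecidable, given the initial box, whether the limit is empty. For squares relaxed by the secant and by tangents at fixed rational relative positions, at least one of them interior, the limiting upper bounds are exactly the upper semicomputable reals. This last result holds already for feasible convex quadratic systems, whether or not earlier cuts are kept.

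**Keywords:** global optimization, MINLP, range reduction, inclusion monotonicity, undecidability.

## 1 Introduction

Solvers for MINLP (Mixed-Integer Nonlinear Programming) replace each nonlinear term by a convex relaxation, whose quality depends on the ranges of the variables. There are two standard ways to reduce these ranges. FBBT (Feasibility-Based Bounds Tightening) propagates intervals through one constraint at a time. OBBT (Optimality-Based Bounds Tightening) minimizes and maximizes every variable over the whole relaxation. New ranges give a new relaxation, so OBBT can be repeated. Following [2], we call this iteration OBBT\*.

Belotti, Cafieri, Lee and Liberti [2] point out that both iterations can run forever, and that stopping after a few small improvements may forfeit a large one. They resolve this for FBBT on linear constraints: the limit is a greatest fixed point, and when nonempty it can be read off an LP (Linear Program). They do not treat the corresponding question for OBBT\*.

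We answer that question for every finite library of term relaxations that are continuous, piecewise rational and exact on points (Definition 2.1). Call a relaxation rule *isotone* if a smaller box always receives a relaxation at least as tight. Our main result, Theorem 5.3 with Corollary 5.4, is that for such libraries

> the limit of OBBT\* is computable if and only if every rule in the library is isotone.

The "if" part is a routine fixed-point argument. The substance is the converse, in which we have no control over the rule. We show that any violation of isotonicity, however small or local, lets OBBT\* simulate an arbitrary computation. The fixed-point model of [2] then fails, and no other algorithm can take its place.

Ordinary rules are affected, since a tangent at the midpoint of the current range is not isotone. For squares relaxed in this way we obtain a sharper result (Theorem 6.2). Every real number that an algorithm can approach from above is a limiting upper bound of OBBT\* on some feasible convex quadratic system, even if no cut is ever discarded. In particular, there is a single rational instance whose limit is not a computable number.

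### 1.1 Literature review

#### 1.1.1 Range reduction in optimization

Range reduction is surveyed in [14], and implementations of OBBT are described in [3, 9]. OBBT is iterated towards a fixed point in [8, 13]. The closest theoretical work is that of Caprara and Locatelli [6], continued with Monaci [7]. For nonconvex objectives over convex regions, they describe the outcome of an iterated reduction by a direct one, and they prove that suitable strategies do not depend on the order of the variables. Isotonicity is a classical requirement in interval analysis. For relaxations it is studied in [16] under the name of partition monotonicity.

#### 1.1.2 Complexity of limit points

The LP description of the linear FBBT limit appears in [2] and, independently, in [5]. The latter paper also proves that the existence of a nonempty fixed point is NP-complete for integer variables. These results concern monotone operators. We know of no published classification of the relaxations for which the limit of OBBT\* is computable.

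#### 1.1.3 Computation by dynamical systems

Piecewise linear maps can simulate Turing machines [10, 17], and a shrinking scale factor turns halting questions into stability questions [4]. We use both ideas, together with counter machines [12]. Three further difficulties arise here. OBBT sees all constraints at once, so the parts of a construction interfere. Bounds move in one direction only. Finally, an arbitrary rule supplies only approximate arithmetic, and the errors must be controlled for infinitely many rounds.

### 1.2 Motivation and sBB

An sBB (spatial Branch-and-Bound) algorithm discards a node when range reduction, possibly aided by an objective cutoff, empties its box. When progress is slow, it must choose between further rounds and branching. Our undecidable question is whether further rounds would ever discard the node.

The results concern the outcome of OBBT\* in exact arithmetic, with the relaxation rebuilt once per round. The tightest valid bounds of a semialgebraic system are always computable [1]. Thus, for a rule that is not isotone, predicting this heuristic is harder than solving the problem that it approximates.

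### 1.3 Contents

Sect. 2 defines relaxation rules and OBBT\*, and Sect. 3 treats isotone rules. Sect. 4 shows how OBBT\* can follow a prescribed recurrence. Sect. 5 proves the dichotomy, Sect. 6 determines the limits for tangent relaxations of squares, and Sect. 7 lists some open questions.

## 2 The OBBT\* algorithm

A *box* $X=[x^L,x^U]$ is a nonempty product of compact intervals. Its *outward coordinates* are the entries of $(-x^L,x^U)$, so inclusion of boxes is the componentwise order on these coordinates. We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for a vector of ones.

### 2.1 Relaxation rules

Let $D\subseteq\mathbb R^r$ be a product of closed intervals of positive length, with rational or infinite endpoints. The set
$$\Delta=\{(Z,z): Z\text{ is a box},\ z\in Z\subseteq D\}$$
is a full-dimensional polyhedron in $\mathbb R^{3r}$.

**2.1 Definition**
A *rule* for $f:D\to\mathbb R$ is a pair of functions $\varphi^-,\varphi^+:\Delta\to\mathbb R$ with the following properties.

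- **(R1)** On each box $Z$, the function $\varphi^-(Z,\cdot)$ is convex, $\varphi^+(Z,\cdot)$ is concave, and $\varphi^-(Z,\cdot)\le f\le\varphi^+(Z,\cdot)$.
- **(R2)** The rule is exact on points: $\varphi^\pm(\{z\},z)=f(z)$.
- **(R3)** Both functions are continuous and piecewise rational. That is, $\Delta$ is a finite union of semialgebraic sets defined over $\mathbb Q$, on each of which $\varphi^\pm$ are rational functions over $\mathbb Q$.

The *relaxation of $f$ over $Z$* is
$$\{(z,w): z\in Z,\ \varphi^-(Z,z)\le w\le\varphi^+(Z,z)\}.$$
The rule is *isotone* if the relaxation over $Z'$ is contained in the relaxation over $Z$ whenever $Z'\subseteq Z$.

**2.2 Example (McCormick's rule)**
For $f=z_1z_2$ on $Z=[l,u]$, the overestimator of [11] exceeds $f$ by
$$\min\{(z_1-l_1)(u_2-z_2),\ (u_1-z_1)(z_2-l_2)\}.$$
This is nondecreasing in $Z$, and so is the gap of the underestimator. The rule is isotone. □

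**2.3 Example (Tangent rules)**
Let $\Theta\subset[0,1]$ be a nonempty finite set of rationals, and put $m_\theta=(1-\theta)l+\theta u$. The *$\Theta$-rule* for $f=z^2$ on $D=\mathbb R$ is
$$\varphi^+([l,u],z)=(l+u)z-lu,\qquad \varphi^-([l,u],z)=\max_{\theta\in\Theta}\,(2m_\theta z-m_\theta^2).$$
Outer approximation by bisection [15, 18] gives rules of this kind, beginning with $\Theta=\{0,\frac12,1\}$.

The two gaps are $(z-l)(u-z)$ and $\min_\theta(z-m_\theta)^2$, so the rule is isotone if $\Theta\subseteq\{0,1\}$. If $\theta\in\Theta\cap(0,1)$, the second gap vanishes at the point $m_\theta$, and becomes positive at that same point when $u$ is slightly decreased. The rule is then not isotone. □

### 2.2 Iterating the relaxation

A *library* $\Gamma$ is a finite set of functions, each with a rule. A *$\Gamma$-system* is a finite set of inequalities with rational coefficients, linear in variables $x_1,\dots,x_n$ and in terms $f(x_I)$. Here $f\in\Gamma$ and $x_I$ is a tuple of variables. An objective cutoff is one such inequality. We only consider boxes that keep the arguments of every term in its domain.

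Replace each distinct term by an auxiliary variable $w$, and require $(x_I,w)$ to lie in the relaxation of $f$ over $X_I$. Let $\mathscr R(X)$ be the set of $x\in X$ that extend to a solution of the resulting convex system. Let $\mathsf T(X)$ be the smallest box containing the compact set $\mathscr R(X)$, or $\emptyset$ if this set is empty. With $\mathsf T(\emptyset)=\emptyset$, OBBT\* and its limit are
$$X^{k+1}=\mathsf T(X^k),\qquad X^\infty=\bigcap_k X^k .$$
In *cumulative* OBBT\*, the relaxations over $X^0,\dots,X^k$ are all imposed, on the same auxiliary variables, when $X^{k+1}$ is computed.

For rational $X^0$, each iterate can be computed exactly by quantifier elimination [1]. By compactness, $X^\infty=\emptyset$ if and only if some iterate is empty.

**2.4 Example (A larger box can give a better result)**
Take the constraint $z^2\le0$ and $\Theta=\{0,\frac12,1\}$. Then $\mathsf T([-1,1])=[-\frac12,\frac12]$, whereas $\mathsf T([-1,\frac32])=[-\frac12,\frac18]$. □

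## 3 Semantics of OBBT\* for isotone rules

For isotone rules, the greatest-fixed-point argument of [2] carries over.

**3.1 Proposition**
*Suppose that every rule in $\Gamma$ is isotone. Then $X^\infty$ is the greatest box $X\subseteq X^0$ with $\mathsf T(X)=X$, and is empty if there is no such box. For rational $X^0$, an algorithm decides whether $X^\infty$ is empty and otherwise computes its bounds, which are algebraic numbers. Cumulative OBBT\* has the same iterates.*

*Proof.* The operator $\mathsf T$ is monotone, so any fixed box in $X^0$ lies in every $X^k$.

Suppose that $X^\infty\neq\emptyset$, and fix one of the $2n$ bounds. For each $k$, take a relaxed solution $(x^k,w^k)$ over $X^k$ that attains this bound of $X^{k+1}$. By (R3) these solutions are bounded, and any accumulation point is a relaxed solution over $X^\infty$. It attains the chosen bound of $X^\infty$. Hence $\mathsf T(X^\infty)=X^\infty$.

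The equation $\mathsf T(X)=X$ says that each bound of $X$ is attained in $\mathscr R(X)$. This is a first-order condition over the reals with rational coefficients, so quantifier elimination [1] gives the algorithm. Finally, the current relaxations imply all earlier ones. □

## 4 Recurrences inside OBBT\*

### 4.1 Piecewise linear maps

An *HPL* (homogeneous piecewise linear) function is one built from rational linear forms by rational linear combinations, minima and maxima. A map is HPL if its components are. We call a function *positive* if it is a minimum of finitely many linear forms with nonnegative rational coefficients. Positive functions are nondecreasing. The next lemma is a version of the familiar decomposition into a difference of concave functions.

**4.1 Lemma**
*Every HPL function equals $P-Q$ for some positive $P$ and $Q$.*

*Proof.* This is clear for linear forms. Positive functions are closed under sums, nonnegative rational multiples and minima, so the property is preserved by linear combinations. It is preserved by minima, and hence by maxima, because
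$$\min(P-Q,\,P'-Q')=\min(P+Q',\,P'+Q)-(Q+Q').\qquad\square$$

### 4.2 Cells

A cell stores two numbers $a,b$ in the bounds of its box, and lets the relaxation read an approximation of $a-b$.

**4.2 Definition**
A *cell* of radius $\delta>0$ consists of:

- a vector $z$ of variables and some terms in $z$, with auxiliary vector $w$;
- boxes $Z(a,b)$ for $|a|,|b|\le2\delta$, whose bounds are fixed rationals except for two, which read $\alpha(z)\le a$ and $\beta(z)\le b$, where each of $\alpha,\beta$ is a nonconstant rational affine function of one variable;
- a function $v(z,w)$ that is a minimum of finitely many rational affine functions.

For $|a|,|b|\le\delta$, let $h(a,b)$ be the maximum of $v$ on the relaxation of the terms over $Z(a,b)$. We require:

- **(C1)** The maximum is attained at a designated point, the *peak*, whose $z$-part lies in $Z(-2\delta,-2\delta)$.
- **(C2)** $|h(a,b)-(a-b)|\le C_0(a^2+b^2)$ for a constant $C_0$.

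The cell is *exact* if $h(a,b)=a-b$. It is *persistent* if the peak for $(a,b)$ lies in the relaxation over $Z(a',b')$ whenever $a\le a'\le\delta$, $b\le b'\le\delta$ and $h(a,b)\le h(a',b')$.

A *graph point* of a cell is a pair $(z,w)$ in which $w$ holds the true values of the terms. It lies in the relaxation over every box containing $z$.

### 4.3 Networks of cells

Fix a cell and an HPL map $\Psi:\mathbb R^d\to\mathbb R^d$. Write $\Psi_i=P_i-Q_i$ as in Lemma 4.1, and let $L\ge1$ be a common Lipschitz constant of the $P_i$ and $Q_i$. For $\|o\|\le\delta/L$, define
$$H_i(o)=h(P_i(o),Q_i(o)).$$
By (C2),
$$\|H(o)-\Psi(o)\|\le2C_0L^2\|o\|^2. \tag{1}$$

We want one round of OBBT to apply $H$. The obstacle is that pushing a variable to one of its bounds moves its cell off the peak, which disturbs the other cells. We therefore use many copies of each cell, and let each copy read only the average of the others.

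Take $N\ge2$ and disjoint copies $(z_{ic},w_{ic})$ of the cell, for $i\le d$ and $c\le N$. Put $v_{ic}=v(z_{ic},w_{ic})$, and define the vector $\bar v^{\,c}$ by
$$\bar v^{\,c}_i=\frac1{N-1}\sum_{e\ne c}v_{ie}.$$
With one further scalar variable $x$, the *network* is the system
$$\alpha(z_{ic})\le P_i(\bar v^{\,c}),\qquad \beta(z_{ic})\le Q_i(\bar v^{\,c})\qquad(i\le d,\ c\le N), \tag{2}$$
$$x\le\frac1N\sum_{c\le N} v_{1c}. \tag{3}$$
Each right-hand side is a minimum of finitely many rational affine functions. Thus (2)–(3) is a finite set of linear inequalities in the variables and terms. For a fixed rational $\xi$ and for $o_1\ge\xi$, set
$$B(o)=[\xi,o_1]\times\prod_{i,c}Z(P_i(o),Q_i(o)).$$

**4.3 Lemma**
*For every $\varepsilon>0$ there is an $N$ with the following property. Let $\|o\|\le\delta/L$, $o_1\ge\xi$ and $o'=H(o)$.*

1. *If $o'_1<\xi$, then $\mathsf T(B(o))=\emptyset$.*
2. *If $o'\le o$, $\|o'\|\le\delta/L$ and $o'_1\ge\xi+\varepsilon$, then $\mathsf T(B(o))=B(o')$.*
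3. *Suppose that the cell is persistent, and that $o^0\ge\dots\ge o^k=o$ is an orbit of $H$ with all $\|o^j\|\le\delta/L$. Then 1 and 2 remain true if the relaxations over all the $B(o^j)$ are imposed.*

*Proof.* Let $M$ bound $|h|$, and also $|v|$ at graph points over $Z(\delta,\delta)$. Choose $N$ with
$$\frac{2M}{N-1}\le\min(\varepsilon,\delta/L).$$

Every relaxed solution over $B(o)$ has $v_{ic}\le o'_i$ for all $i,c$. Since $P_i$ and $Q_i$ are nondecreasing, (2)–(3) give
$$\alpha(z_{ic})\le P_i(o'),\qquad\beta(z_{ic})\le Q_i(o'),\qquad x\le o'_1 .$$
This proves statement 1 and the inclusion $\subseteq$ in statement 2.

For the reverse inclusion, note that $B(o')\subseteq B(o)$. Put every cell at its peak. Then $\bar v^{\,c}=o'$ for all $c$, so the right-hand sides of (2) are at least $-\delta$. By (C1), the left-hand sides are at most $-2\delta$. Any $x\in[\xi,o'_1]$ therefore completes a relaxed solution.

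Now set $x=\xi$, and move a single cell $(i,c)$ to the graph point over an arbitrary $z\in Z(P_i(o'),Q_i(o'))$. The vector $\bar v^{\,c}$ does not change, so the constraints (2) with index $c$ hold. For $e\ne c$, the vector $\bar v^{\,e}$ changes by at most $\delta/L$. The right-hand sides with index $e$ thus remain at least $-2\delta$, and those constraints hold too. The right-hand side of (3) falls by at most $\varepsilon$, so (3) holds. Hence every variable attains its whole range in $B(o')$, which proves statement 2.

For statement 3, the inequalities of the first step remain valid. The solutions just constructed consist of graph points and peaks. Graph points lie in all earlier relaxations. Peaks do so by persistence, because $o^j\ge o$ and $H(o^j)\ge o'$ for $j\le k$. □

### 4.4 Counter machines

A counter machine has finitely many states and counters $n_j\in\mathbb N$. A *situation* $\kappa$ consists of a state and the set of counters that are zero. Unless the state is the halting state, $\kappa$ determines the next state and increments $\iota_{\kappa j}\in\{-1,0,1,2\}$. A zero counter is never decremented. These machines compute all computable functions, even without the increment $2$ [12].

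The *code* of a configuration is the vector $s$ with $s_q=1$ for the current state $q$, $s_q=0$ for the other states, and $s_j=2^{-n_j}$ for each counter. An *approximate code* has state entries within $\frac18$ of these values and satisfies $|2^{n_j}s_j-1|\le\frac18$.

For a scalar $\sigma$ and a vector $y$ indexed like $s$, put
$$S_q=\max(0,\min(\sigma,\,3y_q-\sigma)),\qquad \zeta_j=\max(0,\min(\sigma,\,8y_j-6\sigma)).$$
Let $\chi_\kappa$ be the minimum of the following quantities: $S_q$ for the state $q$ of $\kappa$, $\zeta_j$ for its zero counters, and $\sigma-\zeta_j$ for its other counters. Given positive rational weights $\gamma_\kappa$, define an HPL map $F(\sigma,y)$ by
$$F_q=\sum_{\kappa\text{ leading to }q}\gamma_\kappa\chi_\kappa,\qquad F_j=\sum_\kappa\gamma_\kappa\min(2^{-\iota_{\kappa j}}y_j,\ 4\chi_\kappa), \tag{4}$$
where the sums run over nonhalting situations.

**4.4 Lemma**
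*Let $\sigma>0$ and $y=\sigma s$, where $s$ is an approximate code of a configuration in situation $\kappa$ with state $q$. Then $S_q=\chi_\kappa=\sigma$, and all other $S_{q'}$ and $\chi_{\kappa'}$ vanish. If $q$ is halting, then $F=0$. Otherwise $F=\gamma_\kappa\sigma s'$, where $s'$ has the exact state entries of the next configuration and $s'_j=2^{-\iota_{\kappa j}}s_j$. In particular, the relative error of each counter entry is unchanged.*

*Proof.* The number $3s_{q'}-1$ is at least $1$ for $q'=q$ and negative otherwise. The number $8s_j-6$ is at least $1$ if $n_j=0$ and negative otherwise. This gives the values of $S$ and $\chi$. Since $0<2^{-\iota}s_j\le\frac94<4$ for every possible increment $\iota$, the sums (4) have the stated values. □

## 5 Rules that are not isotone

### 5.1 Extracting a cell

Replacing $f$ by $-f$ turns $(\varphi^-,\varphi^+)$ into $(-\varphi^+,-\varphi^-)$, and only changes the sign of an auxiliary variable. We may therefore assume that a rule which is not isotone fails through $\psi=\varphi^+$. Call an interior point of $\Delta$ *smooth* if, near that point, $\psi$ is a rational function over $\mathbb Q$ with nonvanishing denominator.

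**5.1 Lemma**
*For such a rule there are smooth rational points $(Z_1,p_1)$ and $(Z_2,p_2)$ such that $\psi$ has a positive partial derivative in some outward coordinate at the first, and a negative one at the second.*

*Proof.* There are $z\in Z'\subseteq Z$ with $\psi(Z',z)>\psi(Z,z)$. By (R1) and (R2), also $\psi(Z',z)>f(z)=\psi(\{z\},z)$. Hence the continuous function $\psi(Y,z)-\psi(Y',z)$ takes both signs on the full-dimensional polyhedron of triples with $z\in Y'\subseteq Y\subseteq D$.

By (R3), there is a nonzero polynomial $\pi$ such that all interior points of $\Delta$ with $\pi\ne0$ are smooth. For either sign, choose an interior triple that gives this sign and has $\pi(Y,z)\neq0$. The segment from $(Y',z)$ to $(Y,z)$ lies in the interior of $\Delta$ and contains finitely many zeros of $\pi$. As $\psi$ is continuous, its derivative along the segment has the chosen sign at some smooth point.

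Along the segment, $z$ is constant and all outward coordinates increase. So one of the outward partial derivatives has the chosen sign. This is an open condition, and it therefore holds at a smooth rational point. □

Call a rule *mixed* if, possibly after replacing $f$ by $-f$, outward partial derivatives of both signs occur at a single smooth point. A mixed rule is not isotone.

**5.2 Lemma**
*A rule that is not isotone yields a cell in which $Z(0,0)$ has nonempty interior. If the rule is mixed, the cell can also be chosen persistent.*

*Proof.* Use two terms $f(z^1)$ and $f(z^2)$ on disjoint variables. Obtain $Z_1(a)$ and $Z_2(b)$ by increasing the two outward coordinates from Lemma 5.1 by positive multiples of $a$ and $b$. The derivatives are rational, so rational multiples can be chosen with
$$\psi(Z_1(a),p_1)-\psi(Z_1,p_1)=a+O(a^2),$$
$$\psi(Z_2(b),p_2)-\psi(Z_2,p_2)=-b+O(b^2).$$
Take $\delta$ so small that $(Z_1(a),p_1)$ and $(Z_2(b),p_2)$ are smooth points for $|a|,|b|\le2\delta$. Let the rational number $\Lambda$ bound $\|\nabla_z\psi\|$ at all these points. Put $Z(a,b)=Z_1(a)\times Z_2(b)$ and
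$$v=\sum_{t=1,2}\bigl(w_t-\psi(Z_t,p_t)-\Lambda\|z^t-p_t\|_1\bigr).$$
By concavity,
$$\psi(Z_1(a),z^1)\le\psi(Z_1(a),p_1)+\Lambda\|z^1-p_1\|_1,$$
and likewise for the second term. Hence $v$ is maximized by taking $z^t=p_t$ and each $w_t$ at its upper limit. This gives (C1) and (C2).

For a mixed rule, use one term and one rational point $(Z,p)$. Let $a$ move a bound with positive derivative and $b$ a bound with negative derivative. The same argument gives a cell with $h(a,b)=\psi(Z(a,b),p)-\psi(Z,p)$. If $h(a,b)\le h(a',b')$, then
$$\varphi^-(Z(a',b'),p)\le f(p)\le\psi(Z(a,b),p)\le\psi(Z(a',b'),p),$$
which is persistence. □

### 5.2 The dichotomy

Let $\mathcal K\subset\mathbb N$ be the halting set.

**5.3 Theorem**
*Suppose that $\Gamma$ contains a rule that is not isotone. Then there are a fixed $\Gamma$-system, a full-dimensional rational box $X^*=\mathsf T(X^*)$, and a computable sequence of rational boxes $X_n\supseteq X^*$, such that OBBT\* started from $X_n$ has limit*
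$$X^\infty=\begin{cases}\emptyset&\text{if }n\in\mathcal K,\\ X^*&\text{if }n\notin\mathcal K.\end{cases}$$
*If the rule is mixed, this also holds for cumulative OBBT\*.*

*Proof.* We run a machine at a rapidly shrinking scale $\sigma>0$, so that the quadratic errors (1) are summable. If the machine halts, $\sigma$ changes sign and then doubles until the box is empty.

*The map.* Take a counter machine with increments at most $1$ which, started with $n$ in its first counter and $0$ in the others, halts exactly when $n\in\mathcal K$. Use (4) with all $\gamma_\kappa=1$. For $o\in\mathbb R^d$, write $\sigma=o_1$ and $y=(o_2,\dots,o_d)-\sigma\mathbf 1$. With $\sigma^+=\max(\sigma,0)$ and $\sigma^-=\min(\sigma,0)$, define
$$G_1=\sigma-2S_{\rm halt},\qquad (G_2,\dots,G_d)=G_1\mathbf 1+F(\sigma,y),$$
$$\Psi_i=\max\bigl(-\sigma^+,\min(\sigma^+,G_i/8)\bigr)+2\sigma^- .$$
This HPL map acts as follows, by Lemma 4.4.

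- **(A)** If $o=\sigma(1,\mathbf 1+s)$ with $\sigma>0$ and $s$ an approximate code of a nonhalting configuration, then $\Psi(o)=\frac\sigma8(1,\mathbf 1+s')$. The entries of $s'$ lie in $[0,\frac98]$.
- **(B)** If $o$ has this form with a halting configuration, then $\Psi(o)=-\frac\sigma8\mathbf 1$.
- **(C)** If $\sigma<0$, then $\Psi(o)=2\sigma\mathbf 1$.

*The system.* Take the cell of Lemma 5.2, and put $C=\max(1,18C_0L^2)$. Choose an integer power $\rho$ of $2$ with
$$5\rho\le\delta/L,\qquad C\rho\le2^{-10}.$$
Build the network with $\xi=-\frac32\rho$ and $\varepsilon=\frac14\rho$. None of this depends on $n$. Put $X^*=B(0)$. Since $H(0)=0$, Lemma 4.3 gives $\mathsf T(X^*)=X^*$.

Let $s^0$ be the code of the initial configuration for input $n$. Define
$$\sigma_0=2^{-n}\rho,\qquad o^0=\sigma_0(1,\mathbf 1+s^0),\qquad X_n=B(o^0).$$
This box is rational and computable from $n$. It contains $X^*$ because $o^0\ge0$. Let $o^{k+1}=H(o^k)$ and $\sigma_k=o^k_1$.

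In each of (A)–(C) we have $\Psi(o)=g\sigma u$, with $g\in\{\frac18,-\frac18,2\}$ and $u_1=1$. Suppose also that
$$\|o\|\le3|\sigma|,\qquad|\sigma|\le\tfrac32\rho. \tag{5}$$
Then $\|o\|\le\delta/L$, and (1) gives
$$H(o)=g\sigma(u+\eta),\qquad\|\eta\|\le8C|\sigma|<\tfrac1{50}. \tag{6}$$

*While the machine runs.* We claim that, up to and including the halting time,
$$o^k=\sigma_k(1,\mathbf 1+s^k),\qquad 0<\sigma_k\le4^{-k}\sigma_0,$$
where $s^k$ is an approximate code of the $k$-th configuration. Any such vector satisfies (5).

Assume the claim up to a nonhalting step $k$. By (A) and (6), we have $0<\sigma_{k+1}\le\sigma_k/4$. Dividing $o^{k+1}$ by its first entry gives
$$\|s^{k+1}-s'\|\le\frac{(1+\frac{17}8)\|\eta\|}{1-\|\eta\|}\le4\|\eta\|\le32C\sigma_k .$$
The state entries of $s'$ are exact, so those of $s^{k+1}$ are correct to within $\frac1{32}$. Every counter is now at most $n+k+1$, so this step adds at most $2^{n+k+1}\cdot32C\sigma_k$ to its relative error. The accumulated relative error is at most
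$$\sum_{k\ge0}2^{n+k+1}\cdot32C\cdot4^{-k}\sigma_0=128C\rho\le\tfrac18 .$$
This proves the claim. At each of these steps, including the halting one, we also have
$$o^{k+1}\le\tfrac12\sigma_k\mathbf 1\le\tfrac78\sigma_k\mathbf 1\le o^k .$$

If $n\notin\mathcal K$, statement 2 of Lemma 4.3 applies at every step. Thus $X^k=B(o^k)$ for all $k$. Since $o^k\to0$, the limit is $X^*$.

*After the machine halts.* Let $n\in\mathcal K$. By (B) and (6), the vector after the halting step is a negative multiple of $\mathbf 1+\eta$ with $\|\eta\|<\frac1{50}$. All entries of such a vector are within $5\%$ of its first entry $\sigma_k$. So (5) holds as long as $\sigma_k\ge\xi$. By (C) and (6), the next vector has the same form, with $o^{k+1}\le o^k$ and $|\sigma_{k+1}|\ge\frac32|\sigma_k|$. Hence there is a first index $k^*$ with $\sigma_{k^*}<\xi$.

It remains to check that no earlier $\sigma_k$ falls in $[\xi,\xi+\varepsilon)$, where Lemma 4.3 says nothing. Summing the two geometric phases gives
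$$\sum_{k<k^*}|\sigma_k|\le\tfrac43\rho+\tfrac92\rho<6\rho .$$
The errors $|\eta_1|$ in (6) therefore sum to less than $48C\rho<\frac1{20}$. Now $\sigma_0$ and all the factors $|g|$ are powers of $2$. It follows that, for $k<k^*$, the number $|\sigma_k|$ is a power of $2$ times a factor in $[0.95,1.06]$. Since $|\sigma_k|\le\frac32\rho$, this power is at most $\rho$. Thus $\sigma_k\ge-1.06\rho>\xi+\varepsilon$.

Statement 2 of Lemma 4.3 now gives $X^k=B(o^k)$ for $k<k^*$, and statement 1 gives $X^{k^*}=\emptyset$. For a mixed rule we use a persistent cell, and statement 3 gives the same iterates for cumulative OBBT\*. □

**5.4 Corollary (Dichotomy)**
*For a library $\Gamma$ of rules satisfying (R1)–(R3), the following are equivalent. The inputs are a $\Gamma$-system and a rational box $X^0$.*

- *(a) Every rule in $\Gamma$ is isotone.*
- *(b) On every input, $X^\infty$ is the greatest fixed point of $\mathsf T$ contained in $X^0$.*
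- *(c) An algorithm returns $X^\infty$, either as $\emptyset$ or as a box with algebraic bounds.*
- *(d) It is decidable whether $X^\infty=\emptyset$.*
- *(e) A computable function of the input bounds the first $k$ with $X^k=\emptyset$, whenever such a $k$ exists.*

*Proof.* Proposition 3.1 shows that (a) implies (b) and (c), and clearly (c) implies (d). Conditions (d) and (e) are equivalent because the iterates are computable. If (a) fails, Theorem 5.3 refutes both (b) and (d). □

**5.5 Remark (Exponentials and logarithms)**
The proof of Theorem 5.3 only needs a cell, so it also covers some transcendental relaxations. Relax $\exp$ by its secant and by tangents at the points $m_\theta$, where $\Theta$ contains some $\theta\in(0,1)$. Choose a nondegenerate rational interval with $m_\theta=0$ and a small rational $p\ne0$. Near this point the underestimator is the smooth function $e^{m_\theta}(1+z-m_\theta)$. Its value is $1+p$, and its outward derivatives are $\theta p$ and $-(1-\theta)p$. These numbers are rational, and the derivatives have opposite signs. The construction of Lemma 5.2 therefore gives a persistent cell. The same argument applies to $\log$, with $m_\theta=1$ and $p$ close to $1$.

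## 6 OBBT\* on tangent relaxations

The system of Theorem 5.3 has no feasible point in any $X_n$, and what cannot be decided is whether OBBT\* discovers this. For tangent relaxations of squares we can also treat feasible systems, and identify all possible limits. Throughout this section, $\Gamma$ consists of $z^2$ with a $\Theta$-rule, and $\theta\in\Theta\cap(0,1)$.

### 6.1 An exact cell

For rationals $p$ and $W>0$, put
$$Z(a,b)=\Bigl[\,p-1-\theta W-\frac a{1-\theta},\ \ p-1+(1-\theta)W+\frac b\theta\,\Bigr],$$
$$v(z,w)=\min\bigl(2pz-w-p^2-1,\ \ 2(p-z)\bigr).$$

**6.1 Lemma**
*For all sufficiently large $W$, this is an exact and persistent cell of radius $\frac14$.*

*Proof.* Let $|a|,|b|\le\frac14$ and $g=a-b$. The tangent point belonging to $\theta$ is $m=p-1-g$. For large $W$, all other tangent points lie outside $[p-2,p+2]$, and this interval is contained in $Z(-\frac12,-\frac12)$.

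Write $t=2(p-z)$. The tangent inequality $w\ge2mz-m^2$ gives
$$v\le\min\bigl((1+g)(1+g-t)-1,\ t\bigr).$$
The first entry decreases in $t$, the second increases, and both equal $g$ at $t=g$. Hence $v\le g$, with equality at
$$z=\frac{m+p+1}2,\qquad w=m(p+1).$$

This point has $z\in[p-2,p+2]$ and $w\le z^2$, so it satisfies the secant inequality of every interval containing $z$. For a tangent at $\tau$,
$$w-(2\tau z-\tau^2)=(\tau-m)(\tau-p-1),$$
which is nonnegative unless $m<\tau<p+1$. No tangent point of $Z(a,b)$ lies in this open interval. The point is therefore a peak, and $h(a,b)=a-b$.

If $a'-b'\ge g$, the tangent point of $Z(a',b')$ belonging to $\theta$ is at most $m$, and the others are outside $[p-2,p+2]$. This proves persistence. □

### 6.2 The possible limits

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals.

**6.2 Theorem**
*Let squares be relaxed by a $\Theta$-rule with $\Theta\cap(0,1)\neq\emptyset$. For $\omega\in\mathbb R$, the following are equivalent.*

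- *(a) For some $\Gamma$-system and rational initial box, $X^\infty$ is nonempty and $\omega$ is one of its upper bounds.*
- *(b) Statement (a) holds for a system of convex quadratic inequalities that has a solution in the initial box.*
- *(c) $\omega$ is upper semicomputable.*

*The same equivalence holds for cumulative OBBT\*.*

*Proof.* Clearly (b) implies (a). Each round consists of rational LPs, so (a) implies (c).

Assume (c). We can compute a strictly decreasing sequence of dyadic rationals converging to $\omega$. Splitting its differences into powers of $2$ gives
$$\omega=\omega_0-\sum_{i\ge1}2^{-j_i},$$
with $\omega_0$ rational and $j_1,j_2,\dots$ a computable sequence in $\mathbb N$. Put $j_0=0$.

*A machine that controls its scale.* We construct a counter machine that never halts, with weights $\gamma_\kappa\in\{\frac12,2\}$ and a special counter $E$, initially zero. Let $\sigma=2^{-\ell}$ be the product of the weights used so far, and put $J=\ell-E$. The numbers $\ell$ and $J$ are not stored.

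An *ordinary* step has weight $\frac12$ and increments $E$. It preserves $J$, and may act freely on the other counters. A step of weight $\frac12$ that adds $0$ or $2$ to $E$ changes $J$ by $+1$ or $-1$, respectively. For $i=1,2,\dots$, the machine does the following.

1. It computes the sign and absolute value of $j_i-j_{i-1}$ by ordinary steps.
2. It changes $J$ from $j_{i-1}$ to $j_i$ by steps of weight $\frac12$.
3. While $E>0$, it decrements $E$ with weight $2$, which preserves $J$.
4. On finding $E=0$, it takes an ordinary step and proceeds to the next $i$. We call the situations of this step *marked*.

The $i$-th marked step has $\sigma=2^{-j_i}$. Between consecutive marked steps, $\sigma$ first halves repeatedly and then doubles repeatedly. Its values in this stretch sum to at most $2(2^{-j_{i-1}}+2^{-j_i})$. Hence $\sum_k\sigma_k<\infty$.

*A decreasing orbit.* Consider the HPL recurrence
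$$\sigma'=\sum_\kappa\gamma_\kappa\chi_\kappa,\qquad y'=F(\sigma,y),\qquad A'=A-\sum_{\kappa\text{ marked}}\chi_\kappa,\qquad t'=t-2\sigma .$$
Start it at $\sigma=1$ and $A=t=0$, with $y$ the initial code. By Lemma 4.4 it follows the machine exactly, and $A\to\omega-\omega_0$.

In the linear coordinates
$$o=(A,\ t,\ t+\sigma,\ t\mathbf 1+y),$$
the recurrence reads $o^{k+1}=\Psi(o^k)$ for an HPL map $\Psi$. Along the orbit, $\sigma$ and $y$ are nonnegative, while $\sigma'$ and the entries of $y'$ are at most $2\sigma$. Therefore $o^{k+1}\le o^k$. The orbit is bounded because $\sum_k\sigma_k<\infty$. By homogeneity, we may multiply it by a rational $\lambda>0$ so that $\|o^k\|\le1/(4L)$ for all $k$.

*The system.* Build the network from the cell of Lemma 6.1, with $\xi=-1$ and $\varepsilon=\frac12$. The cell is exact, so $H=\Psi$. Starting from $B(o^0)$, Lemma 4.3 gives $X^k=B(o^k)$ for both versions of OBBT\*. The upper bound of $x$ tends to $\lambda(\omega-\omega_0)$. After the substitution $x=\lambda(\tilde x-\omega_0)$, the upper bound of $\tilde x$ tends to $\omega$.

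Each affine piece of $v$ has a nonpositive coefficient on $w$. Hence (2)–(3) are convex quadratic inequalities when $w=z^2$.

Finally, $v(p,p^2)=-1$, while $\alpha(p)$ and $\beta(p)$ tend to $-\infty$ as $W\to\infty$. The constant $L$ depends only on $\Psi$. We can therefore choose $W$, before choosing $N$, so that $\alpha(p),\beta(p)\le-L$. The point with $x=-1$ and all $z_{ic}=p$ then lies in $B(o^0)$ and satisfies (2)–(3). This proves (b). □

**6.3 Corollary**
*For each such $\Theta$, there is a single feasible convex quadratic instance with rational data on which a limiting bound of OBBT\*, cumulative or not, is a noncomputable number. No algorithm, given a rational $\varepsilon>0$, finds a round at which this bound is within $\varepsilon$ of its limit.*

*Proof.* Take $\omega=-\sum_{n\in\mathcal K}4^{-n}$, which is upper semicomputable and not computable. An algorithm for finding the round would compute $\omega$. □

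Solvers usually also impose interval bounds on auxiliary variables. This does not affect the construction. If $p$ is large enough, every range $[l,u]$ of a squared variable is positive, and all graph points and peaks used above satisfy $l^2\le w\le u^2$.

## 7 Conclusion

For continuous piecewise rational rules that are exact on points, the fixed-point approach of [2] extends to OBBT\* precisely when all rules are isotone. In every other case, even the emptiness of the limit is undecidable. For squares, tangents at the endpoints give algebraic limits, whereas one additional tangent at the midpoint gives all upper semicomputable numbers.

Several questions remain open. For cumulative OBBT\* we have settled isotone and mixed rules, but not rules that are neither. Cuts generated at LP solutions do not depend on the box of a term alone, and fall outside Definition 2.1. Our networks are also very large, and we do not know how few variables suffice for undecidability.

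## References

[1] Basu, S., Pollack, R., Roy, M.F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)

[2] Belotti, P., Cafieri, S., Lee, J., Liberti, L.: On feasibility based bounds tightening. Optimization Online, preprint 3325 (2012)

[3] Belotti, P., Lee, J., Liberti, L., Margot, F., Wächter, A.: Branching and bounds tightening techniques for non-convex MINLP. Optimization Methods and Software **24**, 597–634 (2009)

[4] Blondel, V., Bournez, O., Koiran, P., Papadimitriou, C., Tsitsiklis, J.: Deciding stability and mortality of piecewise affine dynamical systems. Theoretical Computer Science **255**, 687–696 (2001)

[5] Bordeaux, L., Katsirelos, G., Narodytska, N., Vardi, M.: The complexity of integer bound propagation. Journal of Artificial Intelligence Research **40**, 657–676 (2011)

[6] Caprara, A., Locatelli, M.: Global optimization problems and domain reduction strategies. Mathematical Programming **125**, 123–137 (2010)

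[7] Caprara, A., Locatelli, M., Monaci, M.: Theoretical and computational results about optimality-based domain reductions. Computational Optimization and Applications **64**, 513–533 (2016)

[8] Coffrin, C., Hijazi, H., Van Hentenryck, P.: Strengthening convex relaxations with bound tightening for power network optimization. In: Principles and Practice of Constraint Programming, *LNCS*, vol. 9255, pp. 39–57. Springer (2015)

[9] Gleixner, A., Berthold, T., Müller, B., Weltge, S.: Three enhancements for optimization-based bound tightening. Journal of Global Optimization **67**, 731–757 (2017)

[10] Koiran, P., Cosnard, M., Garzon, M.: Computability with low-dimensional dynamical systems. Theoretical Computer Science **132**, 113–128 (1994)

[11] McCormick, G.: Computability of global solutions to factorable nonconvex programs: Part I. Mathematical Programming **10**, 147–175 (1976)

[12] Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs (1967)

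[13] Nagarajan, H., Lu, M., Wang, S., Bent, R., Sundar, K.: An adaptive, multivariate partitioning algorithm for global optimization of nonconvex programs. arXiv:1707.02514 (2017)

[14] Puranik, Y., Sahinidis, N.: Domain reduction techniques for global NLP and MINLP optimization. Constraints **22**, 338–376 (2017)

[15] Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing **48**, 337–361 (1992)

[16] Scott, J., Stuber, M., Barton, P.: Generalized McCormick relaxations. Journal of Global Optimization **51**, 569–606 (2011)

[17] Siegelmann, H., Sontag, E.: On the computational power of neural nets. Journal of Computer and System Sciences **50**, 132–150 (1995)

[18] Tawarmalani, M., Sahinidis, N.: Global optimization of mixed-integer nonlinear programs: A theoretical and computational study. Mathematical Programming **99**, 563–591 (2004)
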